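# Minimax Rates for Deep Extended Hazard Models with an Arbitrary Baseline Hazard

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Extended Hazard (DeepEH) model lets the features of a subject rescale both the time axis and the height of an unknown baseline hazard. Its existing convergence rate, $r_n\log^2 n$, requires the baseline to be at least as smooth as the feature effects. Here $r_n=n^{-1/(2+\gamma)}$, and $\gamma$ is the ratio of intrinsic dimension to smoothness. We determine what is attainable when no regularity of the baseline is assumed. If dropout times have a bounded conditional density, the minimax rate for the survival function in $L^q$ is $n^{-1/\max(2+\gamma,\,q\gamma)}$. Our bounds match up to constants, except for a logarithmic factor at the transition $2+\gamma=q\gamma$. Under an identifiability condition, the feature effects are estimated at the optimal rate $r_n$ for every $\gamma$. For bounded baselines, the rate $r_n$ holds uniformly in time without the condition on the dropout density. The estimators adapt to the unknown smoothness and compositional structure.

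## 1 Introduction

Event times collected in medicine and engineering are usually right censored, because subjects drop out or outlast the study. Semiparametric models handle such data by separating the effect of the features from an unspecified baseline hazard. Features multiply the baseline in the Cox model [8] and rescale time in the accelerated failure time (AFT) model [18]. The extended hazard model [7, 10] allows both actions.

Neural networks make these effects nonlinear, as in DeepSurv [12] and in the DeepEH model of Zhong, Mueller and Wang [23]. Building on the regression theory of Schmidt-Hieber [16], the main theorem of [23] gives the rate $r_n\log^2n$ for the two effects and the survival function. It uses a kernel-smoothed likelihood, a bandwidth and network size tuned to the unknown smoothness, and a baseline at least as smooth as the effects.

For the Cox model, partial likelihood eliminates the baseline and attains $r_n$ up to logarithms [24]. Likelihood theory for frailty models [19], transformation models [21] and general log-hazards [3] relies on smoothness in time. Without censoring, minimax rates are available for location-scale models with a known error density [22], and for conditional distribution functions that vary regularly with the features [15]. To our knowledge, no result covers an unknown nonparametric time scale together with an arbitrary unknown baseline. The difficulty is that a small error in the time scale moves any sharp peak of the baseline, and can change the hazard by an arbitrarily large amount.

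In this paper, we allow the baseline to be any nonnegative locally integrable function. For the $L^2$ loss of [23], we show that this costs nothing when the smoothness exceeds half the intrinsic dimension: the minimax rate is $r_n$, with no logarithm. Below that threshold the minimax rate is the slower $n^{-1/(2\gamma)}$, although the effects remain estimable at rate $r_n$. We give the corresponding result for every $L^q$ loss. We also supply an identifiability condition that is missing from [23].

Our construction uses several established ideas. These are selection by pairwise comparisons [1, 5, 20], adaptation by discretizing the components of a composite function [2], and a residual related to the self-consistency and Duhamel equations [9, 11]. The main new ingredients are a baseline estimator that is stable under errors in the time scale, and a combination of estimators across time resolutions.

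## 2 Background

Let $T$ be the event time, $C$ the censoring time and $X\in[0,1]^p$ the features, with $T$ and $C$ independent given $X$. The law $P_X$ of $X$ is arbitrary. We observe $n\ge3$ independent copies $(X_i,O_i,\Delta_i)$ of $X$, $O=\min(T,C)$ and $\Delta=1(T\le C)$. Time is scaled so that the study ends at $\tau=1$, and hence $C\le1$.

### 2.1 Deep Extended Hazard Model

The model specifies the hazard $\lambda(t|x)=\lambda_0(te^{h_1(x)})e^{h_2(x)}$. With $\Lambda_0(t)=\int_0^t\lambda_0(s)ds$, the survival function is

$$S(t|x)=\exp\{-e^{h_2(x)-h_1(x)}\Lambda_0(te^{h_1(x)})\}.\tag{1}$$

The Cox and AFT models correspond to $h_1=0$ and $h_1=h_2$. We write $h=(h_1,h_2)$, and let $t_*$ and $t^*$ be the essential infimum and supremum of $e^{h_1(X)}$. For a new subject $X$, independent of the data, the risk of an estimator $\hat S$ is

$$\mathcal R_q(\hat S)=\big\{\mathbb E\|\hat S(\cdot|X)-S(\cdot|X)\|_{L^q([0,1])}^2\big\}^{1/2}.$$

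### 2.2 Identifiability

Constants added to $h_1$ and $h_2$ can be absorbed into $\lambda_0$. We therefore estimate $h_j^\circ=h_j-\mathbb E[h_j(X)|\Delta=1]$, which equals $h_j$ under the normalization of [23]. The loss is

$$d(\hat h,h^\circ)=\|\hat h_1-h_1^\circ\|_{L^2(P_X)}+\|\hat h_2-h_2^\circ\|_{L^2(P_X)}.$$

It controls the Lebesgue $L^2$ loss when $X$ has a density bounded below.

Centering alone does not identify $h$. Suppose that $\Lambda_0(at)=c\Lambda_0(t)$ for all $t$. Adding $(\log a,\log(a/c))$ to $h$ on any set of feature values then leaves (1) unchanged. Weibull baselines are the classical example [7]. In particular, the assumptions of [23] permit $\lambda_0\equiv1$, for which the data carry no information about $h_1$. The statements about $h_1$ in that paper therefore need a further condition, such as (A4) below.

## 3 Methods

### 3.1 Multiscale Estimation

The procedure uses one known bound $K\ge3$. Put $K_0=e^{2K}\log K$ and $M=\exp(e^{2K}K_0)$. Let $\mathcal A$ be the set of continuous nondecreasing functions $A:[0,e^K]\to[0,K_0]$ with $A(0)=0$. Let $\mathcal G$ be a countable family of pairs $g=(g_1,g_2)$ of ReLU networks bounded by $K$, with weights $\ell(g)$ such that $\sum_ge^{-\ell(g)}\le1$. We split the data into three blocks of size $m=\lfloor n/3\rfloor$.

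For a bounded function $f$ on $[0,1]$ and a resolution $\sigma\in(0,1]$, define

$$\|f\|_{(\sigma)}=\sup_{|E|=\sigma}\frac1\sigma\int_E|f(t)|dt,\qquad \|f\|_{(0)}=\sup_t|f(t)|.$$

These norms interpolate between $L^1$ and $L^\infty$ [4]. Directly from the definition,

$$\|f\|_{(1)}\le\|f\|_{(\sigma)}\le\|f\|_{(1)}/\sigma,\qquad \|f(a\,\cdot)\|_{(\sigma)}\le\|f\|_{(\sigma)}/a\quad(0<a\le1),\tag{2}$$

where the middle inequality is omitted for $\sigma=0$. We work with reciprocal survival functions and their residuals:

$$W_{g,A}(t|x)=\exp\{e^{g_2(x)-g_1(x)}A(te^{g_1(x)})\}\in[1,M],$$

$$Z_i(t;W)=1(O_i\ge t)W(t|X_i)+1(O_i<t,\Delta_i=0)W(O_i|X_i)-1.$$

The residual has conditional mean zero at $W=1/S$, whatever the censoring law. The first two steps below are carried out for a fixed $\sigma\in[0,1]$.

**Baseline estimation.** Given $g$, label the first block so that the numbers $\rho_i=e^{g_1(X_i)}$ satisfy $\rho_1\ge\dots\ge\rho_m$. The first $k$ subjects are all informative about the baseline on $[0,\rho_k]$. Set

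$$\bar Z_k(t;A)=\frac1k\sum_{i=1}^kZ_i(t\rho_k/\rho_i;W_{g,A}),\qquad \epsilon_k=\frac{\log n}{\sqrt k}.$$

Let $\hat A_g$ minimize

$$\Psi_g(A)=\max_{k\le m}\big\{\|\bar Z_k(\cdot;A)\|_{(\sigma)}-\epsilon_k\big\}$$

over $\mathcal A$ to within $1/n$, and write $W_g=W_{g,\hat A_g}$.

**Network selection.** To a continuous function $D$ with $D(0)=0$ we attach a signed measure $\nu_D$, with $\nu_0=0$. If $\sigma>0$, let $E$ be a set of length $\sigma$ on which $|D|$ is largest, with ties resolved to the left, and put

$$\nu_D(dt)=e^{-K^2}\operatorname{sign}D(t)\,\big\{\sigma^{-1}1_E(t)+K^2e^{K^2(1-t)}\big\}dt.\tag{3}$$

If $\sigma=0$, let $t_1$ be the first maximizer of $|D|$ and $t_0$ the last zero of $D$ before $t_1$. Put $\nu_D=\operatorname{sign}D(t_1)(\delta_{t_1}-\delta_{t_0})/2$, where $\delta_t$ is the point mass at $t$.

For $g,g'\in\mathcal G$ and $i$ in the second block, let $D_i=(W_g-W_{g'})(\cdot|X_i)$. With sums over that block and $0/0=0$, define

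$$Q(g,g')=\frac1m\sum_ia_i\int Z_i(t;W_g)\,\nu_{D_i}(dt),\qquad a_i=\frac{\|D_i\|_{(\sigma)}}{(m^{-1}\sum_j\|D_j\|_{(\sigma)}^2)^{1/2}}.$$

Let $\pi(g)=M\sqrt{2\ell(g)/m}$, and let $\hat g$ minimize

$$\Gamma(g)=2\pi(g)+\sup_{g'}\{Q(g,g')-\pi(g')\}.$$

A minimizer exists, since $\pi\le\Gamma\le2\pi+M$ and $\pi$ has finite sublevel sets. We set $\hat S_\sigma=1/W_{\hat g}$. The estimator $\hat h^{\sigma}$ is $\hat g$ minus its average over the uncensored subjects of the third block, an empty average being zero.

**Combining resolutions.** Let $\Sigma=\{1,\frac12,\frac14,\dots\}$ and $1\le q<\infty$. For each $x$, let $\tilde S_q(\cdot|x)$ minimize, to within $1/n$,

$$J_x(f)=\Big\{\sum_{\sigma\in\Sigma}\sigma\,\|f-\hat S_\sigma(\cdot|x)\|_{(\sigma)}^q\Big\}^{1/q}$$

over continuous nonincreasing $f:[0,1]\to[0,1]$ with $f(0)=1$. Both approximate minimizations are made measurable by taking the first suitable element of a fixed uniformly dense sequence.

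### 3.2 Theoretical Analysis

For $\alpha\in(k,k+1]$ with $k\ge0$ an integer, the Hölder ball $\mathcal H_d^\alpha(B)$ consists of the functions $f$ on $[0,1]^d$ with

$$\sum_{|\beta|\le k}\|\partial^\beta f\|_\infty+\sum_{|\beta|=k}\sup_{x\ne y}\frac{|\partial^\beta f(x)-\partial^\beta f(y)|}{\|x-y\|_\infty^{\alpha-k}}\le B.$$

The composite class $\mathcal H$ consists of the functions $f_L\circ\dots\circ f_0$. Here $p_0=p$, the map $f_l$ sends $[0,1]^{p_l}$ into $[0,1]^{p_{l+1}}$ for $l<L$, and $f_L$ is real valued. Each coordinate of $f_l$ is a function in $\mathcal H^{\alpha_l}_{p_l^*}(B)$ of $p_l^*$ of its arguments. After an affine change of the intermediate variables, every function considered in [16, 23] lies in such a class. Define

$$\theta_l=\prod_{i>l}(\alpha_i\wedge1),\qquad \alpha_l^*=\alpha_l\theta_l,\qquad \gamma=\max_{0\le l\le L}\frac{p_l^*}{\alpha_l^*},\qquad r_n=n^{-1/(2+\gamma)}.$$

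We use the following assumptions. All proofs are in the Appendix.

(A1) The functions $h_1,h_2$ belong to $\mathcal H$ and are bounded by $K$.

(A2) $\mathbb P(O\ge1|X)\ge1/K$ almost surely.

(A3) Given $X$, the law of $C$ restricted to $[0,1)$ has a density bounded by $K$.

(A3′) $t\lambda_0(t)\le K$ for almost every $t\le t^*$.

(A4) There are no $a\in(0,1)$ and $c>0$ such that $\Lambda_0(at)=c\Lambda_0(t)$ for all $t\in[0,t_*]$.

Assumption (A2) is stated in [23] with $T$ in place of $O$. The form with $O$ is the one needed to bound the risk sets from below, and without follow-up to time 1 the function $S$ need not be identified on $[0,1]$. Assumptions (A3) and (A3′) are alternatives. The first leaves the baseline free and lets censoring depend on $X$ in any measurable way. The second holds for every bounded baseline if $K$ is large enough.

Assumption (A4) is used only to estimate $h$. If $\lambda_0$ has a finite positive limit at zero, as in [23], it says just that $\lambda_0$ is not almost everywhere constant on $[0,t_*]$. Indeed, if (A4) fails, letting $t\to0$ forces $c=a$, and then $\Lambda_0(t)=a^{-k}\Lambda_0(a^kt)\to\lambda_0(0+)t$.

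We write $\lesssim$ for an inequality up to a constant factor, and $\|g-h\|_\infty=\max_j\|g_j-h_j\|_\infty$.

**Theorem 1** *Suppose that $h_1,h_2$ are bounded by $K$ and that (A2) and (A3) hold. For every $\sigma\in(0,1]$,*

$$\mathbb E\|\hat S_\sigma(\cdot|X)-S(\cdot|X)\|_{(\sigma)}^2\lesssim\inf_{g\in\mathcal G}\Big\{\frac{\|g-h\|_\infty^2}{\sigma^2}+\frac{\ell(g)}n\Big\}+\frac{\log^3n}n.$$

*If (A3′) replaces (A3), the bound holds for $\sigma=0$ with the denominator $\sigma^2$ replaced by 1. The constants depend only on $K$.*

The unknown baseline thus contributes only the nearly parametric last term. From now on, $\mathcal G$ is the family constructed in Lemma 4. It depends on $p$ and $K$, but not on $\mathcal H$. Our main result is the following.

**Theorem 2** *Suppose that (A1) and (A2) hold.*

*(i) Under (A3), for every baseline hazard and every $1\le q<\infty$,*

$$\mathcal R_q(\tilde S_q)\lesssim\begin{cases}r_n,&q\gamma<2+\gamma,\\ r_n(\log n)^{1/(q\wedge2)},&q\gamma=2+\gamma,\\ n^{-1/(q\gamma)},&q\gamma>2+\gamma.\end{cases}$$

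*(ii) Under (A3′), $\mathcal R_\infty(\hat S_0)\lesssim r_n$.*

*(iii) Suppose also that (A4) holds. Take $\sigma=1$ under (A3), or $\sigma=0$ under (A3′). Then $\mathbb E\,d^2(\hat h^\sigma,h^\circ)\lesssim r_n^2$.*

*The constants in (i) and (ii) depend only on $K$, $\mathcal H$ and $q$. The constant in (iii) also depends on $t_*$ and on the restriction of $\Lambda_0$ to $[0,t_*]$.*

For comparison, Theorem 2 of [23] states the rate $O_p(r_n\log^2n)$ for $h$ and for $S$ in $L^2$. It requires $\max(2,\lceil\alpha_l^*\rceil)$ continuous derivatives of $\lambda_0$, where $l$ is the layer that determines $\gamma$. Parts (ii) and (iii) remove the logarithm, all of these derivatives and the tuning to $\mathcal H$, and they control the survival function uniformly in time. Under (A3), parts (i) and (iii) remove boundedness of $\lambda_0$ as well. The next theorem shows that the slower regime in part (i) is unavoidable.

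**Theorem 3** *Suppose that $B\ge2$ and $p_l^*\le\min(p_0,\dots,p_l)$ for all $l$. Let $X$ be uniform and $C\equiv1$, so that (A3) holds. Below, infima are over all estimators and suprema are over models satisfying (A1) and (A2).*

*(i) For every fixed baseline with $0<\Lambda_0(1)<\log K$, and even with $h_1=0$,*

$$\inf_{\hat S}\sup_h\mathcal R_1(\hat S)\gtrsim r_n,\qquad \inf_{\hat h}\sup_h\mathbb E\,d^2(\hat h,h^\circ)\gtrsim r_n^2.$$

*(ii) For $1\le q<\infty$, and even with $h_1=h_2$,*

$$\inf_{\hat S}\sup_{h,\lambda_0}\mathcal R_q(\hat S)\gtrsim n^{-1/(q\gamma)}.$$

*There is also a single baseline, not depending on $n$, for which $\inf_{\hat S}\sup_h\mathcal R_q(\hat S)\gtrsim n^{-1/(q\gamma)}/\log n$.*

The condition on the dimensions is the one used for the regression lower bound in [16]. Together, Theorems 2 and 3 show that the minimax risk under (A1)–(A3) is of exact order $n^{-1/\max(2+\gamma,\,q\gamma)}$ whenever $q\gamma\ne2+\gamma$. For $q=2$, the slower rate $n^{-1/(2\gamma)}$ is familiar as a shortcoming of minimum contrast estimators over large classes [6]. In the present model, no estimator improves on it.

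## 4 Examples

Consider the example of [23] in which each effect has the form

$$f_{11}\big(f_{01}(x_1,x_2,x_3),f_{02}(x_4,x_5,x_6),f_{03}(x_7,x_8,x_9)\big).$$

If all components have smoothness $\alpha\ge1$, then $\gamma=3/\alpha$. The last two columns below give the optimal rates for arbitrary baselines under (A3), with (A4) added for $h$.

| $\alpha$ | Rate in [23] | Derivatives of $\lambda_0$ in [23] | $h$, and $S$ in $L^1$ | $S$ in $L^2$ |
|---|---|---|---|---|
| 6 | $n^{-2/5}\log^2n$ | 6 | $n^{-2/5}$ | $n^{-2/5}$ |
| 2 | $n^{-2/7}\log^2n$ | 2 | $n^{-2/7}$ | $n^{-2/7}$ |
| 1 | $n^{-1/5}\log^2n$ | 2 | $n^{-1/5}$ | $n^{-1/6}$ |

The case $q=1$ has no transition. Hence the restricted mean survival time $\int_0^1S(t|x)dt$ is estimated at rate $r_n$ for every $\gamma$ and every baseline, whether or not $h$ is identifiable.

## 5 Conclusion

Smoothness of the baseline hazard is not needed for optimal estimation in the DeepEH model. Rough baselines slow down estimation of the survival curve in strong norms, and we have identified where this begins and how much it costs. A logarithmic gap remains at the transition itself; for $q=2$ it is a factor $\sqrt{\log n}$ at $\gamma=2$.

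Our estimators are theoretical constructions. They search a very large family of networks, and their constants grow quickly with $K$. We make no claim about the pseudo-likelihood estimator of [23], and attaining these rates by gradient-based training remains open.

# Appendix

## A Proofs of Theorems

Statements about $x$ are meant for $P_X$-almost every $x$. By (A2), $S(1|x)\ge1/K$, so $\Lambda_0(t^*)\le K_0$. The values of $\lambda_0$ beyond $t^*$ affect neither the data nor $S$ on $[0,1]$, and for the upper bounds we set them to zero. Then $\Lambda_0\in\mathcal A$, and $W^*:=1/S=W_{h,\Lambda_0}$.

### A.1 Proof of Theorem 1

Fix $\sigma$, and assume (A3) if $\sigma>0$ and (A3′) if $\sigma=0$. In this subsection $\|\cdot\|$ means $\|\cdot\|_{(\sigma)}$, and constants never depend on $\sigma$. For $R\ge1$, call an operator

$$\mathcal Vf(t)=y(t)f(t)+\int_{[0,t)}f\,d\mu$$

*$R$-regular* if $1/R\le y\le R$ and $\mu$ is a nonnegative measure on $[0,1)$ of mass at most $R$. When $\sigma>0$, we also require $\mu$ to have a density bounded by $R$.

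Let $\mathcal V_x$ be the operator with

$$y_x(t)=S(t|x)\mathbb P(C\ge t|x),\qquad \mu_x(ds)=S(s|x)\mathbb P(C\in ds|x).$$

It is $K$-regular. Conditional independence gives $\mathbb E[Z_i(t;W)|X_i=x]=\mathcal V_xW(t)-1$. Moreover, $\mathcal V_xW^*(t)=\mathbb P(C\ge t|x)+\mathbb P(C<t|x)=1$. Therefore

$$\mathbb E[Z_i(t;W)|X_i=x]=\mathcal V_x\{(W-W^*)(\cdot|x)\}(t).\tag{4}$$

**Lemma 1** *Let $\mathcal V$ be $R$-regular, $f$ bounded, and $D$ continuous with $D(0)=0$. Define $\nu_D$ with $R$ in place of $K$. Then $\nu_D$ has total variation at most 1, and $\nu_{-D}=-\nu_D$. With constants depending only on $R$,*

$$\Big|\int f\,d\nu_D\Big|\lesssim\|f\|,\qquad \|\mathcal Vf\|\lesssim\|f\|,\qquad \int\mathcal VD\,d\nu_D\gtrsim\|D\|.$$

*In particular, $\|D\|\lesssim\|\mathcal VD\|$.*

*Proof.* For $\sigma=0$, only the third inequality needs proof. We may assume $D(t_1)>0$. Then $D(t_0)=0$ and $D\ge0$ on $[t_0,t_1]$, so

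$$2\int\mathcal VD\,d\nu_D=y(t_1)D(t_1)+\int_{[t_0,t_1)}D\,d\mu\ge\|D\|/R.$$

For $\sigma>0$, let $w(t)=\sigma^{-1}1_E(t)+R^2e^{R^2(1-t)}$. We have $\int_s^1w\le e^{R^2(1-s)}$, which gives the bound on the total variation. The symmetry is clear from (3). Since $\|f\|_{(1)}\le\|f\|$, we obtain $|\int f\,d\nu_D|\le(1+R^2)\|f\|$ and $\|\mathcal Vf\|\le2R\|f\|$. Finally, Fubini's theorem gives

$$e^{R^2}\int\mathcal VD\,d\nu_D\ge\int_0^1|D(s)|\Big\{\frac{w(s)}R-R\int_s^1w\Big\}ds\ge\frac1{R\sigma}\int_E|D|=\frac{\|D\|}R.$$

The last assertion follows by taking $f=\mathcal VD$. ∎

For a function $U(t|x)$, write $\|U\|_P^2=\int\|U(\cdot|x)\|^2P_X(dx)$. The next lemma establishes the stability of the baseline estimator.

**Lemma 2** *Fix $g\in\mathcal G$, and let $\eta_g=\operatorname{ess\,sup}_x\|(W_{g,\Lambda_0}-W^*)(\cdot|x)\|$. Then*

$$\mathbb E\|W_g-W^*\|_P^2\lesssim\eta_g^2+\frac{\log^3n}n.$$

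*Proof.* The left side is at most $M^2$, so we may assume that $n$ exceeds a constant depending on $K$. Condition on the features of the first block. For nonrandom $A$, let $F_k(t;A)$ be the conditional mean of $\bar Z_k(t;A)$. Put $V_i=\rho_iO_i$ and $b_i=e^{g_2(X_i)-g_1(X_i)}\in[e^{-2K},e^{2K}]$.

We first show that, with probability at least $1-1/n$,

$$\sup_{t\in[0,1],\,A\in\mathcal A}|\bar Z_k(t;A)-F_k(t;A)|\le\epsilon_k\quad\text{for all }k\le m.\tag{5}$$

With $v=t\rho_k$, the $i$th summand of $\bar Z_k$ is

$$1(V_i\ge v\text{ or }\Delta_i=0)\exp\{b_iA(V_i\wedge v)\}-1.$$

For $0\le b\le e^{2K}$ and $0\le a\le K_0$,

$$e^{ba}=1+\int_0^{e^{2K}}\!\!\int_0^{K_0}1(b>u)1(a>z)(1+uz)e^{uz}\,dz\,du,$$

and the weight $(1+uz)e^{uz}$ has total mass $M-1$. The set $\{V:A(V\wedge v)>z\}$ is an upper half-line or is empty. Treating $\Delta_i=0$ and $\Delta_i=1$ separately, we bound the supremum in (5) by $2M\Xi_k/k$, where

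$$\Xi_k=\sup_{u,I,\iota}\Big|\sum_{i\le k:\,b_i>u}\big\{1(V_i\in I,\Delta_i=\iota)-\mathbb P(V_i\in I,\Delta_i=\iota|X_i)\big\}\Big|.$$

Here $u\ge0$, $\iota\in\{0,1\}$, and $I$ ranges over upper half-lines.

For each $k$, at most $k$ nonempty index sets occur. Fix one of them and fix $\iota$. For $j=0,\dots,k-1$, consider the half-lines whose expected count lies in $[j,j+1]$, if there are any. They are nested, so their union and intersection also have expected counts in $[j,j+1]$. Thus the supremum over $I$ exceeds the maximum over these $2k$ half-lines by at most 1. By Hoeffding's inequality and a union bound, $\Xi_k\le1+\sqrt{3k\log n}$ for all $k$, except with probability $8m^3n^{-6}\le1/n$. This proves (5) for large $n$.

Next, work on the event (5), and put $c_i=\rho_k/\rho_i\in[e^{-2K},1]$ for $i\le k$. By (4), Lemma 1 and (2), $\|F_k(\cdot;\Lambda_0)\|\lesssim\eta_g$ for every $k$. Hence $\Psi_g(\Lambda_0)\lesssim\eta_g$. Also, $\|F_k(\cdot;\hat A_g)\|\le\Psi_g(\Lambda_0)+1/n+2\epsilon_k$. It follows that

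$$\|F_k(\cdot;\hat A_g)-F_k(\cdot;\Lambda_0)\|\lesssim\eta_g+\epsilon_k.\tag{6}$$

Let $D(t)=(\hat A_g-\Lambda_0)(t\rho_k)$. The mean value theorem gives

$$(W_g-W_{g,\Lambda_0})(c_it|X_i)=\xi_i(t)D(t),\qquad e^{-2K}\le\xi_i\le e^{2K}M.$$

By (4), the difference in (6) is $\mathcal VD$, where

$$y(t)=\frac1k\sum_{i\le k}\xi_i(t)y_{X_i}(c_it),\qquad \mu(ds)=\frac1k\sum_{i\le k}\xi_i(s)\mu_i'(ds),\qquad \mu_i'(I)=\mu_{X_i}(c_iI).$$

This operator is $Ke^{2K}M$-regular. Lemma 1 therefore yields

$$\|(\hat A_g-\Lambda_0)(\rho_k\,\cdot)\|\lesssim\eta_g+\epsilon_k\quad\text{for all }k\le m.\tag{7}$$

For a new point $x$, let $N(x)=\#\{i\le m:\rho_i\ge e^{g_1(x)}\}$. If $N(x)\ge1$, apply (7) with $k=N(x)$, and then (2) with $a=e^{g_1(x)}/\rho_k$. This gives

$$\|(W_g-W^*)(\cdot|x)\|\lesssim\eta_g+\frac{\log n}{\sqrt{N(x)+1}},$$

and the same bound is trivial if $N(x)=0$. Among $m+1$ numbers, at least $j$ are greater than or equal to the $j$th largest. Exchangeability of $X$ and the unordered first block thus gives

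$$\mathbb E\frac1{N(X)+1}\le\frac1{m+1}\sum_{j=1}^{m+1}\frac1j\lesssim\frac{\log n}n.$$

The complement of (5) contributes at most $M^2/n$, and the lemma follows. ∎

**Lemma 3** *Conditionally on the first block, for every $g\in\mathcal G$,*

$$\mathbb E\|W_{\hat g}-W^*\|_P^2\lesssim\|W_g-W^*\|_P^2+\frac{\ell(g)+1}m.$$

*Proof.* Let $\|U\|_m^2$ be the average of $\|U(\cdot|X_i)\|^2$ over the second block. Let $\bar Q$ be the mean of $Q$ given the features of that block. By (4), Lemma 1 and the Cauchy–Schwarz inequality, there are $c_1,c_2>0$ such that

$$|\bar Q(g,g')|\le c_1\|W_g-W^*\|_m,$$

$$\bar Q(g,g')+\bar Q(g',g)=\frac1m\sum_ia_i\int\mathcal V_{X_i}D_i\,d\nu_{D_i}\ge c_2\|W_g-W_{g'}\|_m.$$

Fix $z>0$ and let $\zeta=M\sqrt{2z/m}$. We have $|\int Z_i\,d\nu_{D_i}|\le M$ and $\sum_ia_i^2\le m$. Hoeffding's inequality and $\sum_ge^{-\ell(g)}\le1$ show that, with probability at least $1-2e^{-z}$,

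$$|Q(g',g'')-\bar Q(g',g'')|\le\pi(g')+\pi(g'')+\zeta\quad\text{for all }g',g''\in\mathcal G.$$

On this event,

$$\bar Q(\hat g,g)+\pi(\hat g)-2\pi(g)-\zeta\le\Gamma(\hat g)\le\Gamma(g)\le c_1\|W_g-W^*\|_m+3\pi(g)+\zeta.$$

Consequently,

$$c_2\|W_{\hat g}-W_g\|_m+\pi(\hat g)\le2c_1\|W_g-W^*\|_m+5\pi(g)+2\zeta.\tag{8}$$

For a random variable $Y\in[0,1]$, we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Apply this to $Y=\|(W_{g'}-W^*)(\cdot|X_i)\|^2/M^2$. Markov's inequality and a union bound give, with probability at least $1-e^{-z}$,

$$\|W_{g'}-W^*\|_P^2\le2\|W_{g'}-W^*\|_m^2+2M^2\{\ell(g')+z\}/m\quad\text{for all }g'.$$

Take $g'=\hat g$ and use (8). With probability at least $1-3e^{-z}$,

$$\|W_{\hat g}-W^*\|_P^2\lesssim\|W_g-W^*\|_m^2+\{\ell(g)+z\}/m.$$

Integrating over $z$ and using $\mathbb E\|W_g-W^*\|_m^2=\|W_g-W^*\|_P^2$ proves the lemma. ∎

It remains to bound $\eta_g$. All exponents are bounded, so

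$$|(W_{g,\Lambda_0}-W^*)(t|x)|\lesssim\|g-h\|_\infty+|\Lambda_0(te^{g_1(x)})-\Lambda_0(te^{h_1(x)})|.$$

Under (A3′), the last term is at most $K\|g-h\|_\infty$. Thus $\eta_g\lesssim\|g-h\|_\infty$ when $\sigma=0$.

For a general baseline, let $H(u)=\int_0^1\Lambda_0(te^u)dt$. Then $H'(u)=\Lambda_0(e^u)-H(u)\in[0,K_0]$. Since $\Lambda_0$ is monotone,

$$\int_0^1|\Lambda_0(te^u)-\Lambda_0(te^{u'})|dt=|H(u)-H(u')|\le K_0|u-u'|.$$

By (2), $\eta_g\lesssim\|g-h\|_\infty/\sigma$ when $\sigma>0$. Lemmas 2 and 3 now give

$$\mathbb E\|W_{\hat g}-W^*\|_P^2\lesssim\inf_g\Big\{\frac{\|g-h\|_\infty^2}{\sigma^2}+\frac{\ell(g)}n\Big\}+\frac{\log^3n}n,\tag{9}$$

with $\sigma^2$ replaced by 1 when $\sigma=0$. Theorem 1 follows because $|\hat S_\sigma-S|\le|W_{\hat g}-W^*|$. ∎

### A.2 Proof of Theorem 2

We use two classical facts. First, the logarithm of the $\epsilon$-packing number of $\mathcal H_d^\alpha(B)$ in the uniform norm is at most $c(\alpha,d,B)\epsilon^{-d/\alpha}$ for $\epsilon\le1$ [13]. Second, ReLU networks are uniformly dense in the continuous functions on a cube [14].

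**Lemma 4** *There is a weighted family $(\mathcal G,\ell)$, depending only on $p$ and $K$, with the following property. For every class $\mathcal H$, every $h$ satisfying (A1) and every $\delta\in(0,1]$, some $g\in\mathcal G$ has $\|g-h\|_\infty\lesssim\delta$ and $\ell(g)\lesssim\delta^{-\gamma}$. The constants depend only on $\mathcal H$.*

*Proof.* Fix integers $d,B'\ge1$ and $k,j,N\ge0$. The balls $\mathcal H_d^\alpha(B')$, $\alpha\in(k,k+1]$, are nested. Let $\mathcal U$ be the union of those whose $2^{-j}$-packing number is at most $2^N$. Each finite subset of $\mathcal U$ lies in one of these balls. Hence $\mathcal U$ also has packing number at most $2^N$, and it has a $2^{-j}$-net of at most that size. Replace each net point by a ReLU network within $2^{-j}$ of it. Encode such a network by the five integers, written in unary, followed by $N$ bits. By the packing bound, every function in a given ball $\mathcal H_d^\alpha(B)$ is within $\epsilon$ of a network with code length $O(\epsilon^{-d/\alpha})$.

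Now form all layered compositions of these networks. Clip intermediate outputs to $[0,1]$ and the final output to $[-K,K]$; the results are again ReLU networks. Encode a composition by its depth, widths and input coordinates, all in unary, followed by the codes of its components. Let $\mathcal G$ consist of all pairs of compositions, and let $\ell(g)$ be $\log2$ times the shortest code length of the pair. The code is prefix-free, so Kraft's inequality gives $\sum_ge^{-\ell(g)}\le1$.

Given $h_j\in\mathcal H$, approximate each component of layer $l$ to within $\delta^{1/\theta_l}$. The code length is $O(\sum_l\delta^{-p_l^*/\alpha_l^*})=O(\delta^{-\gamma})$. Clipping does not increase the error, so the uniform error $e_l$ after layer $l$ satisfies

$$e_l\le\delta^{1/\theta_l}+Be_{l-1}^{\alpha_l\wedge1},\qquad e_{-1}=0.$$

Since $\theta_{l-1}=\theta_l(\alpha_l\wedge1)$, induction gives $e_l\lesssim\delta^{1/\theta_l}$. In particular, $e_L\lesssim\delta$. ∎

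**Parts (i) and (ii).** Take $\delta=r_n$ in Lemma 4. Since $\log^3n/n\lesssim r_n^2$, inequality (9) gives

$$\mathbb E\|(W_{\hat g}-W^*)(\cdot|X)\|_{(\sigma)}^2\lesssim r_n^2\tag{10}$$

for $\sigma=0$ under (A3′), and for $\sigma=1$ under (A3). This proves (ii).

For (i), take $\delta=(\sigma^2/n)^{1/(2+\gamma)}$ in Lemma 4. Theorem 1 and the bound $|\hat S_\sigma-S|\le1$ give

$$\big\{\mathbb E\|(\hat S_\sigma-S)(\cdot|X)\|_{(\sigma)}^2\big\}^{1/2}\lesssim\min\{1,(n\sigma^\gamma)^{-1/(2+\gamma)}\}+r_n.\tag{11}$$

Let $f^*$ be the decreasing rearrangement of $|f|$. On $[\sigma,2\sigma]$ we have $f^*\le\|f\|_{(\sigma)}$. Hence

$$\|f\|_{L^q}^q=\int_0^1(f^*)^q\le\sum_{\sigma\in\Sigma}\sigma\|f\|_{(\sigma)}^q.$$

By the triangle inequality and the definition of $\tilde S_q$,

$$\|(\tilde S_q-S)(\cdot|x)\|_{L^q}\le J_x(\tilde S_q(\cdot|x))+J_x(S(\cdot|x))\le2J_x(S(\cdot|x))+1/n.$$

Put $q'=q\wedge2$. Bound the $\ell^q$ norm in $J_x$ by the $\ell^{q'}$ norm, and apply Minkowski's inequality in $L^{2/q'}$. With (11), this gives

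$$\mathcal R_q(\tilde S_q)\lesssim r_n+\Big(\sum_{\sigma\in\Sigma}u_\sigma^{q'}\Big)^{1/q'},\qquad u_\sigma=\sigma^{1/q}\min\{1,(n\sigma^\gamma)^{-1/(2+\gamma)}\}.$$

The terms with $\sigma<n^{-1/\gamma}$ form a geometric series and contribute $O(n^{-1/(q\gamma)})$. For $n^{-1/\gamma}\le\sigma\le1$,

$$u_\sigma=r_n\sigma^{1/q-\gamma/(2+\gamma)}.$$

This expression equals $n^{-1/(q\gamma)}$ at the left endpoint and $r_n$ at the right endpoint. If $q\gamma\ne2+\gamma$, these terms are geometric with ratio different from one, so their contribution is bounded by a constant times the larger endpoint value. If $q\gamma=2+\gamma$, there are $O(\log n)$ terms, each equal to $r_n$. This proves (i).

**Part (iii).** Define

$$\Phi(s,b)=\int_0^{t_*}|e^b\Lambda_0(te^{-s})-\Lambda_0(t)|dt.$$

We first show that, for some $\kappa>0$,

$$\Phi(s,b)\ge\kappa(s+|b|)\quad\text{on }[0,4K]\times[-8K,8K].\tag{12}$$

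By (A4), $\Lambda_0$ is not identically zero on $[0,t_*]$, and the continuous function $\Phi$ vanishes only at the origin. If (12) fails, compactness gives nonzero points $(s_k,b_k)\to0$ such that

$$\frac{\Phi(s_k,b_k)}{s_k+|b_k|}\to0,\qquad \frac{(s_k,b_k)}{s_k+|b_k|}\to(s,b)\ne0.$$

For a smooth $\psi$ with compact support in $(0,t_*)$,

$$\int\psi(t)\{e^{b_k}\Lambda_0(te^{-s_k})-\Lambda_0(t)\}dt=\int\{e^{b_k+s_k}\psi(te^{s_k})-\psi(t)\}\Lambda_0(t)dt.$$

Divide by $s_k+|b_k|$, pass to the limit and integrate by parts. We obtain

$$0=\int\{(b+s)\psi+st\psi'\}\Lambda_0\,dt=\int\psi\,\{b\Lambda_0-st\lambda_0\}dt.$$

Thus $b\Lambda_0=st\lambda_0$ almost everywhere on $(0,t_*)$. If $s=0$, then $\Lambda_0=0$ there. If $s>0$, the locally absolutely continuous function $t^{-b/s}\Lambda_0(t)$ is constant there. Both conclusions contradict (A4), which proves (12).

Now fix the first two blocks. Write $g=\hat g$ and $A=\hat A_{\hat g}$, and set

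$$u=h_1-g_1,\qquad v=(h_2-h_1)-(g_2-g_1),\qquad \varepsilon(x)=\|(W_g-W^*)(\cdot|x)\|_{(1)}.$$

Then $|u|\le2K$ and $|v|\le4K$. The logarithm is 1-Lipschitz on $[1,\infty)$. Taking logarithms and substituting $r=te^{g_1(x)}$ gives

$$\int_0^{e^{g_1(x)}}|A(r)-e^{v(x)}\Lambda_0(re^{u(x)})|dr\lesssim\varepsilon(x).$$

Take two points with $u(x)\ge u(x')$, and let $r_0=\min(e^{g_1(x)},e^{g_1(x')})$. The triangle inequality eliminates $A$:

$$\int_0^{r_0}|e^{v(x')}\Lambda_0(re^{u(x')})-e^{v(x)}\Lambda_0(re^{u(x)})|dr\lesssim\varepsilon(x)+\varepsilon(x').$$

Substitute $t=re^{u(x)}$. The new upper limit satisfies $r_0e^{u(x)}\ge\min(e^{h_1(x)},e^{h_1(x')})\ge t_*$. Hence (12) gives

$$\kappa\{|u(x)-u(x')|+|v(x)-v(x')|\}\lesssim\varepsilon(x)+\varepsilon(x').$$

This inequality is symmetric in $x$ and $x'$. Square it and integrate with respect to $P_X\otimes P_X$. Since $h_2-g_2=u+v$, the functions $w_j=g_j-h_j$ satisfy

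$$\operatorname{Var}w_j(X)\lesssim\kappa^{-2}\int\varepsilon^2dP_X,\qquad j=1,2.\tag{13}$$

It remains to account for centering. By (A2), $P_1:=\mathbb P(\Delta=1)$ is at least $K^{-1}[1-\exp\{-e^{-2K}\Lambda_0(t_*)\}]>0$. Jensen's inequality gives

$$\big\|w_j-\mathbb E[w_j(X)|\Delta=1]\big\|_{L^2(P_X)}^2\le(1+1/P_1)\operatorname{Var}w_j(X).$$

Let $N_1\sim\operatorname{Bin}(m,P_1)$ be the number of events in the third block. The average of $g_j$ over these subjects estimates $\mathbb E[g_j(X)|\Delta=1]$ with mean squared error at most

$$2K^2\,\mathbb E\frac1{N_1+1}\le\frac{2K^2}{(m+1)P_1}.$$

Finally, (10) and (2) give $\mathbb E\int\varepsilon^2dP_X\lesssim r_n^2$. Together with (13), these bounds prove (iii). ∎

### A.3 Proof of Theorem 3

We use the composite bump functions of [16]. Let $l$ attain the maximum defining $\gamma$, and put $d=p_l^*$. For an integer $N\ge1$, divide $[0,1]^p$ into $J=N^d$ congruent cells $I_k$, $k\in\{0,\dots,N-1\}^d$, according to the first $d$ coordinates.

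Choose a nonzero smooth function $0\le\varphi\le1$ with compact support in $(0,1)^d$. After multiplying $\varphi$ by a small constant, all the functions

$$z\mapsto N^{-\alpha_l}\sum_k\omega_k\varphi(Nz-k),\qquad\omega\in\{0,1\}^J,$$

belong to $\mathcal H_d^{\alpha_l}(1)$, for every $N$. Use such a function in layer $l$. Let the earlier layers copy the first $d$ coordinates, let each later layer $i$ apply $z\mapsto z_1^{\alpha_i\wedge1}$, and set unused outputs to zero. These maps have Hölder norm at most 2. Therefore $\mathcal H$ contains

$$f_\omega(x)=\delta\sum_k\omega_k\,\phi\big(N(x_1,\dots,x_d)-k\big),\qquad \phi=\varphi^{\theta_l},\quad \delta=N^{-\alpha_l^*}=J^{-1/\gamma}.$$

We apply Assouad's argument [17] in the following form. Suppose that the squared loss for a target $\vartheta_\omega$ is at least $\sum_k|\hat\vartheta-\vartheta_\omega|_k^2$, where the $|\cdot|_k$ are seminorms. Suppose also that, whenever $\omega$ and $\omega'$ differ only at $k$, we have $|\vartheta_\omega-\vartheta_{\omega'}|_k\ge a$, and the two sample laws have total variation distance at most $1/2$. Then

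$$\mathbb E_\omega|\hat\vartheta-\vartheta_\omega|_k^2+\mathbb E_{\omega'}|\hat\vartheta-\vartheta_{\omega'}|_k^2\ge\frac{a^2}2\int\min(d\mathbb P_\omega,d\mathbb P_{\omega'})\ge\frac{a^2}4.$$

Averaging over $\omega$ and summing over $k$ shows that the maximal expected squared loss is at least $Ja^2/8$.

**Part (i).** Take $h=(0,f_\omega)$. Choose $J\asymp n^{\gamma/(2+\gamma)}$ large enough that $n\delta^2/J\le1/2$ and $e^\delta\Lambda_0(1)\le\log K$. Then (A2) holds and $\delta\asymp r_n$.

For $0\le u\le1$, the Kullback–Leibler divergence between censored observations with hazards $\lambda_0$ and $e^u\lambda_0$ is

$$(1-e^{-\Lambda_0(1)})(e^u-1-u)\le u^2.$$

Neighboring sample laws thus have divergence at most $n\delta^2/J\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For the survival function, use $|U|_k^2=\int_{I_k}\|U(\cdot|x)\|_{L^1}^2dx$. Since $\Lambda_0$ is continuous and $\Lambda_0(1)>0$,

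$$\int_0^1\big|e^{-\Lambda_0(t)}-e^{-e^u\Lambda_0(t)}\big|dt\gtrsim u.$$

We may therefore take $a^2\asymp\delta^2/J$. For $h_2^\circ$, use $|f|_k^2=\inf_c\int_{I_k}(f-c)^2dx$, which is unaffected by centering. Since $\phi$ is not constant, again $a^2\asymp\delta^2/J$. Both claims follow.

**Part (ii).** Take $h=(f_\omega,f_\omega)$, with $J\ge2n$ and $J\asymp n$, so that $\delta\asymp n^{-1/\gamma}$. Neighboring sample laws can be coupled to agree unless some $X_i$ falls in the cell where they differ. Their total variation distance is therefore at most $n/J\le1/2$, for any baseline.

Let $\Lambda_0$ vanish on $[0,1/2]$ and be bounded by 1. Then (A2) holds because $K\ge3$. Choose $\phi_0>0$ such that $\{\phi\ge\phi_0\}$ has positive volume. When $\omega_k=1$, the value $u=f_\omega(x)$ lies in $[\phi_0\delta,1]$ on a fixed fraction of $I_k$.

For such an $x$, consider $t\in[e^{-u/2}/2,\,1/2]$. This interval has length at least $u/8$, and on it $te^u\ge1/2+u/4$. Thus $S(t|x)=1$ if $\omega_k=0$, whereas $S(t|x)\le e^{-\beta}$ if $\omega_k=1$, where $\beta=\Lambda_0(1/2+\phi_0\delta/4)$. With $|U|_k^2=\int_{I_k}\|U(\cdot|x)\|_{L^q}^2dx$, we may take $a^2\asymp\beta^2\delta^{2/q}/J$. Hence

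$$\inf_{\hat S}\max_\omega\mathcal R_q(\hat S)\gtrsim\beta\,n^{-1/(q\gamma)}.$$

Choosing a smooth $\Lambda_0$ that reaches 1 at $1/2+\phi_0\delta/4$ gives $\beta=1$ and proves the first claim. For the second, take $\Lambda_0(1/2+s)=1/\log(1/s)$ for $0<s\le1/e$, and $\Lambda_0=1$ thereafter. This function is absolutely continuous, does not depend on $n$, and gives $\beta\gtrsim1/\log n$. ∎
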